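# The least dimension of a monotonic embedding of random dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-metric multidimensional scaling looks for points whose distances are a non-decreasing function of given dissimilarities. For almost every dissimilarity on $n$ objects, this paper determines, to within one unit, the least Euclidean dimension in which such points exist. It is $n-M$ or $n-M-1$, where $M$ is the largest number of disjoint pairs that can be taken consecutively from the two ends of the ranking. The number of dimensions saved is of order $\sqrt n$ and has a non-degenerate limit law. For strictly increasing transforms, the least dimension lies between $n-M-1$ and $n-n^{1/18}$. The previously published bounds were about $n/2$ and $n-2$.

*Keywords:* Monotonic embedding; Non-metric multidimensional scaling; Dimension reduction; Random matrices; Eigenvalue multiplicity

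## 1. Introduction

This paper asks how far the dimension of a data set can be lowered by a monotonic transform of its dissimilarities. The question goes back to Shepard (1962), who sought the Euclidean space of least dimension compatible with a ranking of proximities. Kruskal (1964) measured the quality of a configuration by its 'stress', which vanishes exactly when the distances are a non-decreasing function of the data. We call such a configuration a perfect fit. Courrieu (2002), motivated by neural networks with non-Euclidean inputs, gave an incremental algorithm that produces perfect fits by strictly increasing transforms. On random dissimilarities between $n$ objects it reached dimension $n-2$, and he left the optimal reduction of the dimension as an open problem.

Random dissimilarities are the usual null hypothesis against which a scaling solution is judged, and their stress has long been tabulated by simulation (Klahr, 1969; Stenson & Knoll, 1969). Dimension $n-2$ always suffices when the data have no ties (Lingoes, 1971; Almendra-Hernández & Martínez-Sandoval, 2022). Bilu and Linial (2005) proved that almost no ranking has a strictly monotonic embedding in dimension less than $n/(2+\delta)$, for any fixed $\delta>0$. Related work treats approximate order preservation (Alon et al., 2008) and worst-case rankings (Maldonado, Martínez-Sandoval, Raggi, & Roldán-Pensado, 2026). The argument of Bilu and Linial counts sign patterns of polynomials. It does not cover perfect fits in general, because one configuration with many equal distances fits a very large number of rankings.

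Let $M$ be the largest value of $a+b$ such that the $a$ most similar pairs and the $b$ least similar pairs are all disjoint. Our main result (Theorem 4) is that, for all but a vanishing fraction of rankings, the least dimension $d$ of a perfect fit satisfies

$$n-M-1\le d\le n-M .$$

Consequently $(n-d)/\sqrt n$ converges in law to an explicit functional of a Poisson process. The lower bound holds a fortiori for strictly increasing transforms. We also show that these can save a power of $n$ dimensions (Theorem 5).

The lower bound amounts to controlling the multiplicity of the largest eigenvalue of a random matrix under all monotonic transforms of its entries at once. The transform is chosen after the data are seen, and it can make the matrix dense, sparse or heavy-tailed. For a fixed transform we remove rows and use anti-concentration, as in work on simple spectra (Tao & Vu, 2017; Luh & Vu, 2020). We reduce the set of transforms to a finite one by Maurey's random approximation (Pisier, 1981). These two estimates balance at multiplicity $\sqrt n$, so each must be improved. In the dense case we exclude nearly sparse eigenvectors, in the manner of Rudelson and Vershynin (2008). In the sparse case we measure the approximation error relative to a resolvent, an idea borrowed from spectral sparsification (Spielman & Srivastava, 2011).

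## 2. Conventions and background

### 2.1. Notations

The objects are $1,\dots,n$, with $n$ large, and $L=\ln n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le L^Cb$. An event holds 'with high probability' (w.h.p.) if its probability tends to 1.

Euclidean and operator norms are denoted $\|\cdot\|$. The Frobenius norm and scalar product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The semidefinite order is $\preceq$. The hyperplane of vectors of $\mathbb R^n$ whose coordinates sum to zero is $H$.

### 2.2. Definitions

#### 2.2.1. Fits and dimensions

Let $\mu$ be a dissimilarity with distinct values on the $N=\binom n2$ pairs. A 'perfect fit' is a family of points $x_1,\dots,x_n$, not all equal, such that

$$\mu_{ij}<\mu_{kl}\ \Rightarrow\ \|x_i-x_j\|\le\|x_k-x_l\| .$$

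It is 'strict' if the inequality on the right is always strict. Strict fits are the monotonic embeddings of Courrieu (2002). The least dimensions of a perfect fit and of a strict fit are denoted $d$ and $d_s$.

Only the ranking of the pairs matters. We take it uniformly at random by setting $\mu_e=U_e$, where the $U_e$ are independent and uniform on $[0,1)$. The metric $1+U_e$ has the same ranking.

#### 2.2.2. Matrices associated with a transform

For $f:[0,1)\to\mathbb R$, let $W(f)$ be the symmetric matrix with zero diagonal and off-diagonal entries $f(U_{ij})$. Restrict its quadratic form to $H$. Let $\lambda(f)$ be the largest eigenvalue of this restriction and $\operatorname{mult}(f)$ its multiplicity. Let $A(f)\succeq0$ be the restriction of the form $\lambda(f)I-W(f)$ to $H$. Adding a constant to $f$ does not change $A(f)$.

For $\gamma>0$, put

$$K_\gamma(f)=\gamma\,(\gamma I+A(f))^{-1}$$

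on $H$, and extend it by zero on $H^\perp$. This matrix lies between $0$ and $I$, increases with $\gamma$, and dominates the projector onto $\ker A(f)$. Its diagonal is given by

$$K_\gamma(f)_{ii}=\max\{v_i^2:\ v\in H,\ \|v\|^2+\gamma^{-1}v^\top A(f)v\le1\}. \tag{1}$$

We say that $f$ is '$(w,p)$-spread' if $\Pr(|f(U)-f(U')|\ge w)\ge p$ for independent uniform $U,U'$.

### 2.3. Useful theorems

We use the Chernoff, Hoeffding and Paley–Zygmund inequalities freely. Theorems 2 and 3 are needed only in Section 7.

**Theorem 1** (matrix Bernstein inequality; Tropp, 2012). *Let $X_j$ be independent centered symmetric $n\times n$ matrices with $\|X_j\|\le R$ and $\|\sum EX_j^2\|\le\sigma^2$. Then*

$$\Pr\Big(\Big\|\sum X_j\Big\|\ge t\Big)\le 2n\exp\Big(-\frac{t^2}{2\sigma^2+2Rt/3}\Big).$$

**Theorem 2** (Maurey and Pisier; Pisier, 1986). *If $F$ is a Lipschitz function of independent uniform variables on $[0,1]$ and $q\ge2$, then $\|F-EF\|_q\le C\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_q$.*

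This is the Gaussian inequality, transported by the normal distribution function.

**Theorem 3** (from Erdős, Yau, & Yin, 2012, Theorems 2.1 and 2.2). *Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of a symmetric matrix with zero diagonal and independent entries uniform on $[-1/2,1/2]$ above it. Put $\lambda_*=\sqrt{(n-1)/3}$. With probability at least $1-n^{-10}$:*

(i) *$|\lambda_1-\lambda_*|\le n^{-1/6+o(1)}$;*

(ii) *$cj^{2/3}n^{-1/6}\le\lambda_*-\lambda_j\le Cj^{2/3}n^{-1/6}$ for $j\ge n^{1/100}$;*

(iii) *all coordinates of the unit eigenvectors have modulus at most $n^{-1/2+o(1)}$.*

## 3. Perfect fits and multiple eigenvalues

This section gives the configuration that will turn out to be optimal to within one dimension, and restates the lower bound as a spectral problem.

**Lemma 1.** *For every ranking, $d\le n-M$.*

**Proof.** Take $a$ and $b$ as in the definition of $M$. Assign a separate basis vector of $\mathbb R^{n-M}$ to each of the $M$ pairs and to each of the $n-2M$ remaining objects. Place both members of each of the $a$ most similar pairs at their vector. Place the members of each of the $b$ least similar pairs at their vector and its opposite. Place each remaining object at its vector. Along the ranking, the distances are first $0$, then $\sqrt2$, then $2$. □

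**Lemma 2.** *If $d<n-1$, there is a non-decreasing $g$, not constant on the values $U_e$, with $\operatorname{mult}(g)=n-1-d$.*

**Proof.** Take a perfect fit of affine dimension $d$ and write $\|x_i-x_j\|^2=g(U_{ij})$. These values are not all equal, since a regular simplex has dimension $n-1$. For $v\in H$, one has $v^\top W(g)v=-2\|\sum v_ix_i\|^2$. This form is non-positive and has rank $d$ on $H$. □

## 4. The top of the spectrum for a fixed transform

In this section the transform does not depend on the data. We show that $K_\gamma(f)$ is very unlikely to have many large diagonal entries. For positive parameters $w,p,s,\ell$, put

$$\Theta=w^2np\,s\ell,\qquad h=\max\{1,\min(sp,\sqrt{s\ell})\}.$$

**Lemma 3.** *Let $Y_i$ be independent symmetric variables with $\Pr(|Y_i|\ge w)\ge p$. Let $z_i$ be vectors with $\sum z_iz_i^\top\preceq I$, at least $s$ of which satisfy $\|z_i\|^2\ge\ell$. Then $Z=\sum Y_iz_i$ satisfies*

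$$\Pr\big(\|Z\|^2<c\,w^2\ell\max(1,sp)\big)\le\exp\big(-c\,h\min(1,sp)\big).$$

**Proof.** We may assume that $s$ is an integer. Mark $s$ indices with $\|z_i\|^2\ge\ell$.

Step 1. With probability at least $c\min(1,sp)$, at least $\max(1,sp/2)$ marked indices have $|Y_i|\ge w$. Given the moduli $|Y_i|$, the signs are independent and uniform. Conditionally, therefore, $E\|Z\|^2=\sum Y_i^2\|z_i\|^2$ and $E\|Z\|^4\le3(E\|Z\|^2)^2$. The Paley–Zygmund inequality gives

$$\Pr\big(\|Z\|^2\ge c\,w^2\ell\max(1,sp)\big)\ge c\min(1,sp). \tag{2}$$

This proves the lemma when $h$ is bounded.

Step 2. Let $h$ be large and $r=\lfloor h/4\rfloor$. Split the indices into $r$ groups, each with at least $s/(2r)$ marked indices. Let $Z_1,\dots,Z_r$ be the sums of $Y_iz_i$ over these groups. Let $\pi_a$ project onto the span of $Z_1,\dots,Z_{a-1}$, and put $t_a=\|(I-\pi_a)Z_a\|$.

Since $\sum_i\|\pi_az_i\|^2\le r$, at most $2r/\ell\le s/(4r)$ indices have $\|\pi_az_i\|^2>\ell/2$. Apply (2) to the vectors $(I-\pi_a)z_i$ of group $a$. Given the previous groups, $t_a^2\ge cw^2\ell sp/r$ with probability at least $c$. Except with probability $e^{-cr}$, this happens for at least $cr$ groups.

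Now multiply the $Z_a$ by independent random signs $\sigma_a$, which does not change the law of their sum. The component of $\sum\sigma_bZ_b$ along $(I-\pi_a)Z_a$ is $\sigma_at_a$ plus a function of $\sigma_{a+1},\dots,\sigma_r$. Reveal the signs in reverse order. Each component has modulus at least $t_a$ with conditional probability at least $1/2$. These directions are orthogonal, so the squared norm of the sum is at least $cw^2\ell sp$, except with a further probability $e^{-cr}$. □

**Lemma 4.** *Assume $w^2\max(1,np)\le1$, $1/n\le\ell\le1$, $1\le s\le n$ and $\Theta\ge L^9$. Put $\gamma=c_1L^{-4}w^2\ell\max(1,sp)$, where $c_1$ is a small absolute constant. If $f$ is $(w,p)$-spread, the event*

$$\|W(f)\|\le L^4\quad\text{and}\quad\#\{i:K_\gamma(f)_{ii}\ge\ell\}\ge s$$

*has probability at most $2\exp(-c\,\Theta h/L^8)$.*

**Proof.** Write $W=W(f)$, $A=A(f)$ and $B=L^4$. Independently of the data, choose a uniformly random set $T$ of $q=2\lfloor\gamma n/(200B)\rfloor\ge2$ objects, and let $S$ be its complement. Let $H_S$ consist of the vectors of $H$ vanishing on $T$. Define $\lambda_S$, $A_S$ and $K_S$ as in Section 2.2.2, with $H_S$ in place of $H$ and the same $\gamma$. They depend only on the pairs inside $S$.

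Step 1. Fix data in the stated event, so that $0\preceq A\preceq2BI$. For $v\in H$, write $v=v_S+v_\perp$, where $v_S$ is the projection onto $H_S$. By permutation symmetry, $E\|v_\perp\|^2=q\|v\|^2/(n-1)$. Hence, for a given $i$ and $\|v\|\le1$, with probability at least $0.9$,

$$i\in S\quad\text{and}\quad\|v_\perp\|^2\le\gamma/(8B). \tag{3}$$

Suppose $K_\gamma(f)_{ii}\ge\ell$, let $v$ attain the maximum in (1), and assume (3). Then

$$v_S^\top A_Sv_S\le v_S^\top Av_S\le2v^\top Av+\gamma/2 .$$

The vector $v_\perp$ is constant on $S$, and the square of that constant is at most $1/(4n)\le\ell/4$. Thus $(v_S)_i^2\ge\ell/4$, and (1) gives $(K_S)_{ii}\ge\ell/12$.

Similarly, if a unit vector of $\ker A$ satisfies (3), then $\lambda(f)-\lambda_S\le\gamma$. So, with probability at least $1/2$ over $T$, this inequality holds and $K_S$ has at least $s/2$ diagonal entries of size at least $\ell/12$.

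Step 2. In that case $u^\top Au\le\gamma\,u^\top K_S^{-1}u$ for $u\in H_S$. Take distinct $t,t'\in T$, and let $y$ be the difference of the corresponding basis vectors. It lies in $H$ and is orthogonal to $H_S$. The Cauchy–Schwarz inequality for $A$ gives

$$(y^\top Wu)^2=(y^\top Au)^2\le4B\gamma\;u^\top K_S^{-1}u .$$

Since this holds for all $u\in H_S$,

$$\Big\|\sum_{i\in S}(W_{it}-W_{it'})z_i\Big\|^2\le4B\gamma, \tag{4}$$

where the $z_i$ are the columns of $K_S^{1/2}$.

Step 3. Now condition instead on $T$ and on the data inside $S$, assuming that $K_S$ has the diagonal entries found in Step 1. Split $T$ into $q/2$ pairs. The corresponding events (4) are independent. If $c_1$ is small, Lemma 3 bounds the probability of each by $\exp(-ch\min(1,sp))$. Finally, $q\min(1,sp)\ge c\Theta/L^8$, which gives the result. □

## 5. Sparse approximation of monotonic transforms

To apply Lemma 4 to a transform that depends on the data, we approximate it by a member of a small fixed family.

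### 5.1. Haar expansion

Let $\tau$ be the power of two in $(n^{-5}/2,n^{-5}]$. The dyadic intervals of length $\tau$ are called 'atoms'. The letter $J$ ranges over the longer dyadic intervals of $[0,1)$. The Haar function $\psi_J$ equals $-1$ on the left half of $J$, $+1$ on its right half, and $0$ elsewhere.

An 'end interval' is a dyadic interval with $0$ or $1$ as an endpoint. Let $p_J$ be the length of the shortest end interval containing $J$. Put

$$\kappa_J=\max(1,np_J),\qquad B_J=W(\psi_J)/\sqrt{\kappa_J}.$$

Two intervals are in the same 'group' if they have the same length and the same shortest end interval. There are $O(L^2)$ groups. Each is either a single end interval or a family of disjoint intervals in the inner half of an end interval.

Let $G_J$ be the graph of pairs with $U_e\in J$, and $\Pi_J$ the coordinate projector onto its non-isolated vertices.

**Lemma 5.** *W.h.p., the $U_e$ lie in distinct atoms, every $G_J$ has degrees at most $CL\max(1,n|J|)$, and*

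$$\max_J\|B_J\|\le CL,\qquad\Big\|\sum_JB_J^2\Big\|\le CL^5 .$$

**Proof.** The first assertion follows from $N^2\tau\to0$. There are $O(n^5)$ intervals. Chernoff's bound and Theorem 1 therefore give, simultaneously for all $J$, the degree bound and

$$\|W(\psi_J)\|\le CL\sqrt{\max(1,n|J|)} .$$

Consider one group. If $n|J|\ge1$, summing the squared norms of its at most $p_J/|J|$ members gives $\|\sum W(\psi_J)^2\|\le CL^2\kappa_J$. Otherwise $W(\psi_J)^2\preceq CL^2\Pi_J$, and the degree bound for the end interval gives $\sum\Pi_J\preceq CL\kappa_JI$. Each group thus contributes at most $CL^3$ to $\|\sum B_J^2\|$. □

These conclusions are assumed until the end of Section 6.

**Definition 1.** A function $g$ is 'admissible' if it is non-decreasing, constant on atoms, and $g(1/2)=0$. Its 'amplitude' at $x$ is

$$\omega(x)=|g(x)|\sqrt{\kappa(x)},\qquad\text{where }\ \kappa(x)=\max(1,np(x)),\quad p(x)=\min(x,1-x).$$

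An admissible $g$ with mean $\bar g$ has an expansion

$$g-\bar g=\sum_Jc_J\psi_J/\sqrt{\kappa_J},\qquad c_J\ge0 .$$

For an end interval, $c_J\le\sqrt{\kappa_J}\,|J|^{-1}\int_J|g|\le C\sup\omega$. In any other group, $c_J/\sqrt{\kappa_J}$ is at most the oscillation of $g$ on $J$, and by monotonicity these oscillations sum to at most the oscillation on the inner half containing the group. The coefficients of such a group therefore sum to at most $C$ times the supremum of $\omega$ on that half. In particular,

$$\sum_Jc_J\le CL^2\sup\omega,\qquad\|W(g-\bar g)\|\le CL^3\sup\omega. \tag{5}$$

### 5.2. Random rounding

Let $\mathcal F(m)$ be the set of functions $\sum b_J\psi_J/\sqrt{\kappa_J}$ with at most $m$ non-zero coefficients, all multiples of $\tau$ in $[0,n]$. For $m\ge1$, it has at most $e^{CmL}$ elements.

**Lemma 6.** *Let $g$ be admissible with $\sup\omega\le1$. Let $\epsilon_J\in[\tau,\epsilon]$ be powers of two, where $\epsilon\le1$, and let $X$ be a symmetric matrix. Put $m=1+4\sum\min(1,c_J/\epsilon_J)$. Then there is $f\in\mathcal F(m)$ such that $\Delta=W(f)-W(g-\bar g)$ satisfies*

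$$\|\Delta\|\le CL^{7/2}\epsilon,\qquad\|X\Delta X\|\le CL\,\Big\|\sum_J\epsilon_J^2(XB_JX)^2\Big\|^{1/2}.$$

*Moreover, $\|W(f)\|\le L^4$, and $f$ is $(|g(x)|/2,\,p(x)/4)$-spread whenever $\omega(x)\ge L^2\epsilon$.*

**Proof.** Round each $c_J$ to a neighbouring multiple of $\epsilon_J$, independently and without bias. By Markov's inequality, $f\in\mathcal F(m)$ with probability at least $3/4$. By Theorem 1 and Lemma 5, each displayed bound holds with probability at least $0.9$. Choose an outcome with all three properties. The bound on $\|W(f)\|$ follows from (5).

Each point $y$ belongs to $O(L)$ intervals, all with $\kappa_J\ge\kappa(y)$. Hence

$$|f(y)-g(y)+\bar g|\le CL\epsilon/\sqrt{\kappa(y)} .$$

Suppose $x\le1/2$, the other case being symmetric. For $y\in[x/2,x]$ and $y'\in[1/2,3/4]$, one has $g(y')-g(y)\ge|g(x)|$ and $\kappa(y),\kappa(y')\ge\kappa(x)/2$. Thus $f(y')-f(y)\ge|g(x)|/2$ when $\omega(x)\ge L^2\epsilon$. Such couples, in either order, have probability $x/4$. □

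**Corollary 1.** *For $g$ as above and $1/n\le\gamma\le1$, there is $f\in\mathcal F(L^7/\gamma)$ with $\|\Delta\|\le\gamma/2$, $\|W(f)\|\le L^4$ and*

$$\tfrac12K_\gamma(g)\preceq K_\gamma(f)\preceq2K_\gamma(g).$$

*It is $(|g(x)|/2,\,p(x)/4)$-spread whenever $\omega(x)\ge\gamma$.*

**Proof.** Take all $\epsilon_J$ equal to a power of two in $[\gamma L^{-4}/2,\gamma L^{-4}]$. Then $\|A(f)-A(g)\|\le\gamma$, so each of $\gamma I+A(f)$ and $\gamma I+A(g)$ is at most twice the other. □

We call such an $f$ a '$\gamma$-approximation' of $g$.

**Lemma 7.** *W.h.p., the following holds for all $m\ge1$ and all parameters with $w^2\max(1,np)\le1$, $2/n\le\ell\le1$ and $1\le s\le n$. Let $f\in\mathcal F(m)$ be $(w,p)$-spread, with $\|W(f)\|\le L^4$. If*

$$\Theta\ge L^{10}\max(1,m/h)\quad\text{and}\quad\gamma\le L^{-5}w^2\ell\max(1,sp), \tag{6}$$

*then fewer than $s$ diagonal entries of $K_\gamma(f)$ are at least $\ell$.*

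**Proof.** Round $m$ down to an integer, and $w,p,s,\ell$ down to powers of two. This changes the quantities in (6) by bounded factors. Since $\Theta\ge1$, only $O(L^4)$ choices of these four parameters remain. Because $K_\gamma$ increases with $\gamma$, Lemma 4 bounds each failure probability by $2e^{-cmL^2}$. Sum over the parameters, over $\mathcal F(m)$ and over $m$. □

## 6. The least dimension of a perfect fit

We now show that a transform that saves many dimensions is almost constant, except on about $\sqrt n$ pairs at the ends of the ranking. Three lemmas successively narrow the region where it can vary. Put

$$k=\lceil\sqrt n/L\rceil,\qquad\nu=n^{1/1000}.$$

**Definition 2.** An admissible $g$ is 'critical' if $\sup\omega=1$ and $\operatorname{mult}(g)\ge k$.

For a critical $g$, let $P$ be the projector onto a $k$-dimensional subspace of $\ker A(g)$. For each power of two $\ell\in[4/n,1]$, the indices with $\ell\le P_{ii}<2\ell$ form a 'class', whose size is denoted $s$. The indices in no class contribute at most 8 to $\operatorname{tr}P=k$. Hence some class has $s\ell\ge ck/L$. We call it the 'main class'.

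When a point $x$ is under discussion, we put $w=|g(x)|/2$ and $p=p(x)/4$. Then $w^2\max(1,np)\le\omega(x)^2\le1$. If $np(x)\ge1/10$, also $w^2np\ge c\,\omega(x)^2$.

### 6.1. The dense range

**Lemma 8.** *W.h.p., every critical $g$ has $\omega(x)\le1/\nu$ whenever $np(x)\ge\nu^{25}$.*

**Proof.** Suppose that this fails at $x$, so that $w^2np\gtrsim\nu^{-2}$.

Step 1. We claim that every class with $s\ell\ge k\nu^{-3}$ satisfies

$$\nu^{-11}\le sp\le\nu^{11}. \tag{7}$$

Use the parameters $w,p,s,\ell/2$, for which $\Theta\gtrsim\sqrt n\,\nu^{-5}$. Put

$$\gamma=L^{-5}w^2(\ell/2)\max(1,sp)=L^{-5}\,\frac{\Theta}{n}\max\Big(1,\frac1{sp}\Big).$$

Then $1/n\le\gamma\le\omega(x)$. A $\gamma$-approximation $f$ is therefore $(w,p)$-spread, and $K_\gamma(f)\succeq P/2$. If (7) fails, then $h\max(1,1/(sp))\ge\nu^{11}$, so that $\Theta h\gamma\gtrsim\nu$. Thus (6) holds with $m=L^7/\gamma$, which contradicts Lemma 7.

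Let $S$ be the union of the classes satisfying (7). It contains the main class, and

$$|S|\lesssim\nu^{11}/p\lesssim n\nu^{-14},\qquad\sum_{i\notin S}P_{ii}\lesssim k\nu^{-3}.$$

Step 2. Let $s,\ell$ now refer to the main class. Consider $v=P\xi/(4\sqrt k)$, with $\xi$ a standard Gaussian vector. By Markov's inequality, some outcome has the following three properties:

- $\|v\|\le1$;
- $\sum_{i\notin S}v_i^2\lesssim\nu^{-3}$;
- $v_i^2\ge c\ell/k$ for at least $s/2$ indices of the main class.

Obtain $u$ from $v$ by setting the coordinates outside $S$ to zero and rounding the others towards zero to multiples of $n^{-2}$. Let $f$ be a $\nu^{-2}$-approximation of $g$, which is again $(w,p)$-spread.

The vector $W(g-\bar g)v$ is the sum of a constant vector and a multiple of $v$ with coefficient $O(L^3)$. Also $\|u-v\|\lesssim\nu^{-3/2}$. So $y=W(f)u$, restricted to the complement of $S$, is at distance $\lesssim\nu^{-3/2}$ from a constant vector. Choose at least $n/3$ disjoint pairs $\{t,t'\}$ outside $S$, by a rule depending only on $S$. Then

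$$\sum(y_t-y_{t'})^2\lesssim\nu^{-3}. \tag{8}$$

Step 3. For fixed $f$, $S$ and $u$, the terms of this sum are independent. By Lemma 3, each is at least $cw^2(\ell/k)\max(1,sp)$ with probability at least $c\min(1,sp)$. By Chernoff's bound and (7), except with probability $\exp(-cn\nu^{-11})$, the sum is at least

$$c\,w^2np\,s\ell/k\gtrsim\nu^{-2}.$$

The number of choices of $f$, $S$, $u$, and of the parameters rounded to powers of two, has logarithm $\lesssim n\nu^{-14}$. So w.h.p. no choice satisfies (8). □

### 6.2. The sparse range

When $np$ is bounded, so is the factor $h$, and Lemma 4 gives no further gain. We instead reduce the number of coefficients in the approximation.

**Lemma 9.** *W.h.p., every critical $g$ has $\omega(x)\le L^{-24}$ whenever $np(x)\ge1/10$.*

**Proof.** Suppose that this fails at $x$. By Lemma 8, $np(x)<\nu^{25}$. Hence $w^2np\gtrsim1$ and $w^2\gtrsim\nu^{-25}$.

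Step 1. Put $\eta=\nu^{-50}$. Let $f_0$ be an $\eta$-approximation of $g$, let $K_0=K_\eta(f_0)$, and let $z_i$ be the columns of $K_0^{1/2}$. Call $i$ 'heavy' if $\|z_i\|^2\ge\nu^{-20}$. Lemma 7, with $\ell=\nu^{-20}$, $s=\nu^{100}$ and $m=L^7\nu^{50}$, shows that there are fewer than $\nu^{100}$ heavy indices.

Step 2. Let $p_0$ be the power of two with $\nu^{25}\le np_0<2\nu^{25}$. Call $J$ 'outer' if it lies in $[0,p_0)$ or $[1-p_0,1)$. By Lemma 5, the pairs whose values lie in these two intervals form a graph with degrees $\lesssim\nu^{25}$. For outer $J$, put

$$Z_J=\sum_{e:\,U_e\in J}\ \ \sum_{i\in e,\ i\text{ not heavy}}z_iz_i^\top .$$

We claim that w.h.p., for every $f_0\in\mathcal F(L^7\nu^{50})$, the number of outer $J$ with $\|Z_J\|>\nu^{-19}$ is $\lesssim\nu^{150}$.

Fix $f_0$. Cut $[0,1)$ at $p_0$, at $1-p_0$ and at the discontinuities of $f_0$. This gives $\lesssim\nu^{50}$ cells. Condition on the cell containing each $U_e$. This determines the $z_i$ and the graph above, whose degree bound we may assume. The $U_e$ remain independent and uniform in their cells.

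Discard $J$ unless it lies in a cell at least $\nu^{100}$ times longer than itself. This discards $\lesssim\nu^{150}$ intervals. Take $r=\lceil\nu^{50}\rceil$ remaining outer intervals of equal length. Reveal, one interval after another, which $U_e$ fall in it. These intervals cover at most half of any cell. At every stage, therefore, the values not yet located fall in the current interval independently, each with probability at most $2\nu^{-100}$.

Conditionally on the previous stages, $Z_J$ is thus a sum of independent positive semidefinite matrices of norm at most $2\nu^{-20}$. Since $\sum z_iz_i^\top\preceq I$, its mean has norm $\lesssim\nu^{-75}$. Theorem 1 applies with $\sigma^2\lesssim\nu^{-95}$, and bounds the conditional probability of $\|Z_J\|>\nu^{-19}$ by $e^{-c\nu}$.

All $r$ intervals fail with probability at most $e^{-c\nu r}$. The number of choices of $f_0$ and of the intervals has logarithm $\lesssim r$. So w.h.p. fewer than $r$ remaining intervals of each length fail, which proves the claim.

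Step 3. Call an outer interval 'good' if $\|Z_J\|\le\nu^{-19}$ and no edge of $G_J$ contains a heavy index. The second condition excludes $\lesssim\nu^{125}$ intervals. For good $J$,

$$\|\Pi_JK_0\Pi_J\|=\|K_0^{1/2}\Pi_JK_0^{1/2}\|\le\|Z_J\|\le\nu^{-19}.$$

Put $\gamma=\nu^{-1/4}n^{-1/2}$ and $K=K_\gamma(g)$. Then $K\preceq K_\eta(g)\preceq2K_0$. Since $B_J=\Pi_JB_J\Pi_J$, it follows that

$$B_JKB_J\preceq2\nu^{-19}B_J^2\quad\text{for good }J.$$

For the other intervals we use $B_JKB_J\preceq B_J^2$.

Apply Lemma 6 with $X=K^{1/2}$. Take $\epsilon_J$ within a factor 2 of $\nu n^{-1/2}$ for good $J$, and of $\nu^{-1/2}n^{-1/2}$ for all other $J$. We obtain a $(w,p)$-spread function $f$ with

$$\|K^{1/2}\Delta K^{1/2}\|\lesssim\nu^{-1/2}n^{-1/2}.$$

This is less than $\gamma/4$, so $\pm\Delta\preceq\frac14(\gamma I+A(g))$ as forms on $H$. Consequently $\lambda(f)\le\lambda(g-\bar g)+\gamma/4$, and

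$$\gamma I+A(f)\preceq2(\gamma I+A(g)).$$

Therefore $K_\gamma(f)\succeq P/2$.

Step 4. It remains to bound the number $m$ in Lemma 6. By (5), the good intervals contribute $\lesssim\sqrt n/\nu$. The end intervals and the outer intervals that are not good number $\lesssim\nu^{150}$. By Lemma 8 and the estimate preceding (5), the coefficients of all remaining intervals have sum $\lesssim1/\nu$, so these contribute $\lesssim\sqrt n\,\nu^{-1/2}$. Thus $m\lesssim\sqrt n\,\nu^{-1/2}$.

For the main class, with parameters $w,p,s,\ell/2$, one has $\Theta\gtrsim\sqrt n$. Hence $\Theta\ge L^{10}m$ and $\gamma\le L^{-5}\Theta/n$. Both conditions in (6) hold, which contradicts Lemma 7. □

### 6.3. The subcritical range

For $0<\rho\le1/n$, let $g_\rho$ be $g$ truncated to the range $[g(\rho),g(1-\rho)]$, and put $V_\rho=W(g-g_\rho)$. The function $g-g_\rho$ is non-decreasing and vanishes on $[\rho,1-\rho]$. The function $g_\rho$ is admissible, with amplitude at most

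$$\Omega_\rho=\sup\{\omega(x):p(x)\ge\rho\}.$$

Since $W(1)$ restricts to $-I$ on $H$, (5) gives

$$|v^\top(W(g)-V_\rho)v|\le CL^3\Omega_\rho\|v\|^2\qquad(v\in H). \tag{9}$$

**Lemma 10.** *W.h.p., every critical $g$ has $\omega(x)\le L^{-5}$ whenever $p(x)\ge L^{60}n^{-3/2}$.*

**Proof.** Take $\rho=1/(10n)$. By Lemma 9, the error in (9) is at most $CL^{-21}\|v\|^2$. By the min–max principle, $V_\rho$ has at least $k$ eigenvalues that are at least $\lambda(g)-CL^{-21}$.

The matrix $V_\rho$ is supported on a random graph with edge probability $1/(5n)$, whose components w.h.p. have at most $CL$ vertices (Erdős & Rényi, 1960). So at least $ck/L$ components carry a unit eigenvector with such an eigenvalue. Each of these vectors has a squared coordinate of at least $c/L$, and lies within $\sqrt{CL/n}$ of its projection $v$ onto $H$. By (9), $v^\top A(g)v\le\gamma$, where $\gamma=L^{-20}$. By (1), $K_\gamma(g)$ has at least $ck/L$ diagonal entries of size at least $c/L$. The same holds for a $\gamma$-approximation $f\in\mathcal F(L^{27})$.

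Suppose that the lemma fails at $x$. Lemma 9 forces $np(x)<1$, so $w\ge L^{-5}/2$. With $s=ck/L$ and $\ell=c/L$, one obtains $\Theta\ge cL^{47}$ and $L^{-5}w^2\ell\ge cL^{-16}$. This contradicts Lemma 7. □

### 6.4. The main theorem

**Theorem 4.** *For a uniformly random ranking of the pairs of $n$ objects, with probability tending to 1,*

$$n-M-1\le d\le n-M .$$

**Proof.** The upper bound is Lemma 1.

Step 1. Number the pairs $e_1,\dots,e_N$ by increasing dissimilarity, and read the indices modulo $N$. Thus $e_0,e_{-1},\dots$ are the least similar pairs. Put $R=\lceil L^{61}\sqrt n\rceil$. A 'collision' is a set of two indices in $[-R,R]$ whose pairs share an object. A given collision has probability $4/(n+1)$, and two given collisions have joint probability $O(n^{-2})$. First moment estimates show that w.h.p.:

(a) there are at most $L^{123}$ collisions;

(b) no index belongs to two collisions;

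(c) any two distinct indices occurring in collisions differ by more than $n^{1/4}$;

(d) $M\ge k$.

Indeed, the expected number of collisions is $O(L^{122})$. The failure probabilities of (b), (c) and (d) are respectively $O(R^3/n^2)$, $O(n^{1/4}(R/n+R^3/n^2))$ and $O(k^2/n)$.

Put $\rho=L^{60}n^{-3/2}$. W.h.p., fewer than $R/2$ of the $U_e$ lie outside $[\rho,1-\rho]$.

Step 2. Suppose $d<n-M-1$. Lemma 2 gives $g$ with $\operatorname{mult}(g)>M$. Since the $U_e$ lie in distinct atoms, we can choose $g$ constant on atoms and taking only the values $g(U_e)$. After subtracting a constant and rescaling, $g$ is critical. By Lemma 10, $\max_e|g(U_e)|=1$ and the error in (9) is $O(L^{-2})\|v\|^2$.

Let $w_j$ be the modulus of the entry of $V_\rho$ at $e_j$. Within $[-R,R]$, monotonicity gives

$$w_1\ge w_2\ge\cdots,\qquad w_0\ge w_{-1}\ge\cdots .$$

By (b), the non-zero blocks of $V_\rho$ are single edges and paths of two edges. Each has exactly one positive eigenvalue, respectively $w_j$ and $\sqrt{w_i^2+w_j^2}$. Let $\Lambda$ be the largest of these, so that $1-o(1)\le\Lambda\le\sqrt2$.

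The corresponding eigenvector has at most three non-zero coordinates. Projecting it onto $H$ and using (9) gives $\lambda(g)\ge\Lambda-o(1)$. By (9) and the min–max principle, more than $M$ blocks have an eigenvalue of at least $0.9\Lambda$. Call these blocks 'large'.

Step 3. The set $\mathcal J=\{j:w_j\ge0.9\Lambda\}$ has the form $\{1-b,\dots,a\}$, with $0\le a,b<R/2$. It contains no collision, since $0.9\sqrt2>1$. Hence $a+b\le M$.

Every large block that does not meet $\mathcal J$ is a path. There is at least one such block, and (a) gives $a+b>M-L^{123}$. The heavier edge of such a path has an index $j\notin\mathcal J$ with $w_j\ge0.6\Lambda$. By symmetry, assume $j>a$.

The set $\{1-b,\dots,a+\lceil L^{123}\rceil\}$ has more than $M$ elements. It therefore contains a collision $\{i',j'\}$, with $j'>a$. By (c), $j'$ is the only index in $(a,a+\lceil L^{123}\rceil]$ that occurs in a collision. Hence $i'\in\mathcal J$ and $j\ge j'$. It follows that

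$$w_{i'}^2+w_{j'}^2\ge(0.81+0.36)\Lambda^2>\Lambda^2,$$

which contradicts the definition of $\Lambda$. □

**Corollary 2.** *Consider a Poisson process of intensity 4 on $\{(x,y)\in\mathbb R^2:x<y\}$. Let $\Xi$ be the supremum of the lengths of the intervals that contain $0$ and do not contain both coordinates of any point of the process. Then $0<\Xi<\infty$ almost surely, and $(n-d)/\sqrt n$ converges in law to $\Xi$.*

**Proof.** Represent each collision $i<j$ by the point $(i,j)/\sqrt n$. Any $r$ given collisions with $2r$ distinct indices occur together with probability $(1+o(1))(4/n)^r$. An overlapping family with $v$ indices and $u$ connected components has $v>2u$. In a bounded region, such families contribute $O(n^{v/2}n^{-(v-u)})=o(1)$ to the factorial moments. The point process therefore converges to the stated Poisson process.

Almost surely, the limit has points with both coordinates positive and points with both negative, and all its coordinates are distinct and non-zero. So $\Xi$ is positive, finite, determined by a bounded region, and continuous at the limit configuration. Applied to the collision process, the same functional gives $M/\sqrt n+O(n^{-1/2})$. Theorem 4 completes the proof. □

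## 7. Strictly monotonic embeddings

The configuration of Lemma 1 depends on ties. This section shows that a power of $n$ dimensions can be saved without them. The eigenvalues at the top of a random spectrum are so close together that small changes in an increasing transform can make them coincide.

**Theorem 5.** *For a uniformly random ranking, with probability tending to 1,*

$$n-M-1\le d_s\le n-n^{1/18}.$$

**Proof.** The lower bound follows from Theorem 4. Now put $k=\lceil n^{1/18}\rceil$. It suffices to find a strictly increasing $g$ such that the largest eigenvalue $\lambda$ of $W(g)$ on $\mathbb R^n$ has multiplicity at least $k$. Then $\lambda I-W(g)$ is the Gram matrix of points in $\mathbb R^{n-k}$ with squared distances $2\lambda+2g(U_{ij})$. Put

$$\delta=n^{-1/10},\qquad m=\lceil n^{1/5}L^5\rceil,\qquad\varepsilon=L^{-3/2}m^{-1/2},$$

so that $\sqrt{L/m}\le\delta L^{-2}$ and $L/(m\delta)\le\varepsilon$.

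Step 1 (a family of transforms). Let $\mathcal P$ be the Legendre polynomial of degree 100 on $[0,1]$. For $|s|\le1/L$, let $\phi_s$ be the inverse distribution function of the density $1+s\mathcal P$. It is an increasing bijection of $[0,1]$ with derivative at most 2. The integrals $\int\phi_s^j$ do not depend on $s$ for $j<100$. Moreover,

$$\phi_s(y)=y+s\chi(y)+O(s^2), \tag{10}$$

where $\chi$ is a fixed non-zero polynomial. Both $\chi$ and the remainder have mean zero.

Write $mU_e=a_e+\xi_e$, with $a_e$ an integer and $\xi_e\in[0,1)$. For $t$ in the cube $\mathcal C=[-1/L,1/L]^m$, let $W_t$ have zero diagonal and off-diagonal entries

$$\big(a_e+\phi_{t_{a_e}}(\xi_e)\big)/m-1/2 .$$

These entries are a strictly increasing function of $U_e$.

Obtain $W'$ from $W_0$ by replacing the $\xi_e$ with independent copies. Theorem 3 applies to both matrices. Let $\lambda_j$ be the eigenvalues of $W'$, and $P$ its spectral projector for $[\lambda_*-\delta,\infty)$. The rank $r$ of $P$ is of order $n^{1/10}$. Let $\mathcal Z$ be the space of symmetric matrices $Z=PZP$, with the Frobenius norm.

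Fix a smooth $\Phi_0$ that vanishes on $(-\infty,-3]$, with $0\le\Phi_0'\le1$ everywhere and $\Phi_0'=1$ on $[-2,\infty)$. Put

$$\Phi(x)=\delta\,\Phi_0((x-\lambda_*)/\delta),\qquad R_t=\|\Phi(W_t)-\Phi(W')\|_F .$$

In an eigenbasis of $W$, the differential of $W\mapsto\Phi(W)$ multiplies the entry $(i,j)$ by the divided difference $\Phi_{ij}\in[0,1]$ of $\Phi$ at the corresponding eigenvalues.

Step 2 (the mean of $R_t$). By Theorem 3, $\Phi$ vanishes at all but $O(n^{1/10})$ eigenvalues of $W_0$, and is $O(\delta)$ at those. For each such index $i$,

$$\Phi_{ij}\le C\min\{1,(n^{1/10}/j)^{2/3}\}.$$

Hence $E\sum\Phi_{ij}^2\le Cn^{1/5}$. Apply Theorem 2 with $q=2$ to each entry of $\Phi(W_0)$, conditionally on the $a_e$. This gives $ER_0^2\le Cn^{1/5}/m^2\le CL^{-5}/m$.

We now fix $W'$, and hence the $a_e$, and take expectations over the $\xi_e$ only. W.h.p., $W'$ satisfies Theorem 3 and $ER_0^2\le L^{-4}/m$. By Theorem 1, we may also assume that the adjacency matrix of each graph $\{e:a_e=a\}$ is within $\sqrt n$, in operator norm, of the matrix with all entries $1/m$.

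Compare $ER_t^2$ with $ER_0^2$ by Lindeberg's method of replacing one entry at a time (see Chatterjee, 2006). All the spectra lie in $[-n,n]$, so $\Phi$ can be cut off smoothly outside this interval. Fourier inversion then bounds the $j$th derivative of $\Phi(W)$ with respect to one entry by $C_jn^3\delta^{-j}$ in operator norm. The derivative of order 100 of $\|\Phi(W)-\Phi(W')\|_F^2$ is thus at most $Cn^7\delta^{-100}$.

Since the first 99 moments match, each replacement changes the expectation by at most $Cn^7(m\delta)^{-100}\le Cn^{-3}$. Consequently $ER_t^2\le2L^{-4}/m$. With $q=mL$, Theorem 2 gives

$$\|R_t\|_q\le C\sqrt{L/m}.$$

Step 3 (linearization). For a unit $Z\in\mathcal Z$, put

$$F=\langle Z,\ \Phi(W_t)-\Phi(W')-W_t+EW_t\rangle .$$

Then $|EF|\le ER_t\le\varepsilon$.

Let $Q$ be the spectral projector of $W_t$ for $(-\infty,\lambda_*-2\delta)$. Take eigenvectors $u$ of $W_t$ in the range of $Q$, and $u'$ of $W'$ in the range of $P$. They satisfy

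$$|u^\top(\Phi(W')-\Phi(W_t))u'|\ge\delta\,|u^\top u'| ,$$

so $\|QP\|_F\le R_t/\delta$.

The divided differences equal 1 when both eigenvalues are at least $\lambda_*-2\delta$. The gradient of $F$ with respect to $W_t$ therefore has norm at most $2\|QZ\|_F\le2R_t/\delta$. Its gradient with respect to $\xi$ has norm at most $CR_t/(m\delta)$, and Theorem 2 gives $\|F\|_q\le C\varepsilon$.

Let $X_a$ have entries $\chi(\xi_e)/m$ where $a_e=a$, and zero elsewhere. By (10),

$$W_t-EW_t=(W_0-EW_0)+\sum_at_aX_a+Y_t,$$

where $Y_t$ has independent centered entries of size $O(L^{-2}/m)$ above the diagonal. Hoeffding's inequality gives $\|\langle Z,Y_t\rangle\|_q\le C\varepsilon$. Also

$$E\|P(W_0-EW_0)P\|_F^2\le Cr^2/m^2=o(\varepsilon^2).$$

An $n^{-3}$-net of $\mathcal C$ and a $1/2$-net of the unit sphere of $\mathcal Z$ each have $e^{O(q)}$ points. All the matrices involved are $O(n)$-Lipschitz in $t$. Markov's inequality with exponent $q$ therefore shows that w.h.p., for all $t\in\mathcal C$,

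$$R_t\le C\sqrt{L/m},\qquad\|P(\Phi(W_t)-\Phi(W'))P-\mathcal L(t)\|_F\le C\varepsilon, \tag{11}$$

where $\mathcal L(t)=\sum_at_aPX_aP$.

Step 4 (the range of $\mathcal L$). Expand a unit $Z\in\mathcal Z$ in the eigenvectors of $W'$. The moduli of its coefficients sum to at most $r$. By Theorem 3, the coordinatewise product of two eigenvectors has norm at most $n^{-1/2+o(1)}$. So the matrix $[Z_{ij}^2]$ has trace norm at most $r^2n^{-1+o(1)}$. Pairing it with the adjacency matrices of Step 2 gives, for each $a$,

$$2\sum_{e:\,a_e=a}Z_e^2\ge\frac1m-n^{-3/10+o(1)}\ge\frac1{2m}.$$

The independent variables $\langle Z,X_a\rangle$ thus have variance at least $cm^{-3}$. Their fourth moments are at most $C$ times their squared variances. By the Paley–Zygmund and Chernoff inequalities,

$$\sum_a|\langle Z,X_a\rangle|\ge c\,m^{-1/2},$$

except with probability $e^{-cm}$.

An $n^{-3}$-net of the unit sphere of $\mathcal Z$ has $e^{o(m)}$ points, so w.h.p. this bound holds for all unit $Z$. The support function of the convex set $\mathcal L(\mathcal C)$ is then at least $c/(L\sqrt m)$ in every unit direction. Hence $\mathcal L(\mathcal C)$ contains the centered ball of $\mathcal Z$ of radius $c\sqrt L\,\varepsilon$.

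Step 5 (merging the eigenvalues). Split $\mathbb R^n$ into the range and kernel of $P$. The matrix $\Phi(\lambda_1)I-\Phi(W')$ is block diagonal. Its first block is $\operatorname{diag}(\lambda_1-\lambda_j)_{j\le r}$, and its second is at least $(\delta/2)I$.

Let $S^*$ be the first block with its first $k$ entries replaced by zero. By Theorem 3, this replacement has Frobenius norm at most $Ck^{7/6}n^{-1/6}=o(\varepsilon)$.

By (11), the second block of $\Phi(\lambda_1)I-\Phi(W_t)$ is at least $(\delta/4)I$. The Schur complement of that block differs from the first block by at most $4R_t^2/\delta\le C\varepsilon$ in Frobenius norm. It therefore equals

$$S^*-\mathcal L(t)+\mathcal E(t),$$

where $\mathcal E:\mathcal C\to\mathcal Z$ is continuous and $\|\mathcal E(t)\|_F\le C\varepsilon$.

By Step 4, the map $t\mapsto\{t'\in\mathcal C:\mathcal L(t')=\mathcal E(t)\}$ has non-empty convex values, and its graph is closed. Kakutani's fixed point theorem gives $t$ with $\mathcal L(t)=\mathcal E(t)$. For this $t$ the Schur complement is $S^*$. Hence $\Phi(\lambda_1)I-\Phi(W_t)$ is positive semidefinite, with nullity at least $k$.

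Finally, $\Phi$ is non-decreasing, and strictly increasing near $\lambda_1$. So $\lambda_1$ is the largest eigenvalue of $W_t$ and has multiplicity at least $k$. □

## 8. Conclusion

For almost every dissimilarity, the least dimension in which Kruskal's stress vanishes can be read from the two ends of the ranking, with an error of at most one. A configuration with at most three distinct distances is optimal to that accuracy. Since $M$ is of order $\sqrt n$, a perfect fit that saves many more than $\sqrt n$ dimensions is evidence against the hypothesis of a random ranking. Two questions remain open: whether $d=n-M$ exactly with high probability, and what the true order of $n-d_s$ is between $n^{1/18}$ and $\sqrt n$.
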